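# A group sparse nonconvex model without spurious stationary points at the information-theoretic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double iteratively reweighted algorithms for group sparse models with a concave penalty and a robust loss are known to cluster at stationary points. A stationary point, however, need not be close to the signal. We close this gap by making the common scale of the penalty and the loss the objective. Suppose that the nonzero groups of a signal contain $k$ coordinates and that the $m\times n$ sensing matrix is Gaussian. If $k\le(1-\gamma)m$ and every group has at least $C\log(en/m)$ coordinates, where $C$ depends only on $\gamma$ and the loss, then with high probability the signal is the only stationary point of the resulting model. For a bounded loss, this remains true after a small constant fraction of the measurements is corrupted adversarially. Under general noise, all stationary points lie within a constant multiple of a robust noise level from the signal. The reweighted algorithm reaches this accuracy from every starting point at a linear, dimension-free rate. No method can use fewer than $k$ measurements, while the convex model needs about $2k$. We also show that the variable scale and the logarithmic group length cannot be dropped.

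## 1 Introduction

Sparse optimization recovers a vector $x^\natural\in\mathbb R^n$ with few nonzero entries from $m\ll n$ measurements $b=Ax^\natural+\xi$. In many imaging and regression problems, the nonzero entries occupy a few groups of a known partition $\mathcal G_1,\dots,\mathcal G_q$ of $[n]$. Let $k$ be the total size of these groups. Recovery is impossible for $m<k$, even if the groups are revealed.

We first recall the convex model, which minimizes $\sum_i\|x_{\mathcal G_i}\|$ subject to $Ax=b$. For a Gaussian matrix, a fixed signal and long groups of equal size, its threshold is $m\approx k(2-k/n)$ [5, 17, 18]. Donoho, Johnstone and Montanari [5] showed that approximate message passing with James–Stein shrinkage removes the extra factor as the groups grow. Dey and Donoho [4] developed this approach for multiple measurement vectors. These results describe one trajectory in a proportional limit. They do not describe the stationary points of an optimization model, and they do not allow adversarial corruptions.

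Concave penalties and iterative reweighting [1, 3, 20] were introduced to improve on convex models. A strict improvement is known for two-step reweighting under certain amplitude distributions [9]. A global linear rate is known under the null space property, where the convex model already succeeds [10]. There are also guarantees for stationary points of nonconvex models [2, 11, 12, 13]. They use restricted isometry or curvature conditions, or large sample sizes, and they concern sparse points or points in a prescribed region. None of them approaches $m=k$.

For constrained models, Sun and Pong [19] proposed reweighting the penalty and the loss together. Nie, Tu, Ye and Sun [14] extended that method to

$$\min_x\ \sum_{i=1}^q\psi(\|x_{\mathcal G_i}\|)\quad\text{s.t.}\quad\sum_{j=1}^m\phi\big((a_j^Tx-b_j)^2\big)\le\sigma,\tag{1}$$

where $\psi,\phi$ are concave and $a_j^T$ is the $j$-th row of $A$. They proved that accumulation points are stationary, observed accurate recovery numerically, and left the convergence rate open. Their work raises a basic question: *can stationarity in a doubly nonconvex model imply recovery, with fewer measurements than the convex model needs?*

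We answer this question for a self-scaled version of (1). Fix $\gamma\in(0,1)$ and a large constant $L$. Put $p_i=|\mathcal G_i|/m$, $K=1-\gamma/2$ and $\beta=4/\gamma$. Except in Section 5.1, $\psi(t)=1-(1-t)_+^2$ is the minimax concave penalty [20]. Define

$$\Psi(x)=\sum_{i=1}^qp_i\,\psi\Big(\frac{\|x_{\mathcal G_i}\|}{\sqrt{p_i}}\Big),\qquad N(y)=\Big(\frac Lm\sum_{j=1}^m\phi\Big(\frac{my_j^2}{L}\Big)\Big)^{1/2},$$

$$F_\epsilon(x)=\Psi(x/\epsilon)+\beta N\big((Ax-b)/\epsilon\big)^2 .$$

The model is

$$\min_{x\in\mathbb R^n}\ \rho(x):=\inf\{\epsilon>0:\ F_\epsilon(x)\le K\}.\tag{2}$$

It uses neither the signal amplitudes nor the noise level. Minimizing an implicitly defined scale is the idea of S-estimation [15], applied here to the groups and the residuals at once.

**Assumption 1.** (i) The function $\phi:\mathbb R_+\to\mathbb R_+$ is concave, nondecreasing and continuously differentiable, with $\phi(0)=0$ and $\phi'(0)=1$.

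(ii) The entries of $A$ are independent $\mathcal N(0,1/m)$ variables, and $m\le n$.

(iii) The signal $x^\natural$ is deterministic and $k\le(1-\gamma)m$. The noise $\xi$ is arbitrary and may depend on $A$.

Up to normalization, (i) is the class of losses in [14]. It contains the quadratic, Huber, Cauchy and Tukey losses. Our contributions are the following.

- **No spurious stationary points.** If all groups have length at least $C\log(en/m)$, then every stationary point of (2) in $\mathbb R^n$ recovers $x^\natural$ up to a robust noise level (Theorem 1). For bounded losses, recovery is exact under a small constant fraction of arbitrary outliers. To our knowledge, no sparse recovery model was previously known to be free of spurious stationary points at $m=(1+o(1))k$.
- **Global linear convergence.** Double reweighting with a scale update converges linearly, down to the noise level, from every starting point. The subproblems may be solved inexactly, even by one thresholded gradient step.
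- **Sharpness.** With any fixed penalty, model (1) fails on some signals below the convex threshold (Proposition 3). For small $\gamma$, model (2) has spurious local minimizers when the groups are much shorter than $\log(n/m)$ (Theorem 2).

Section 2 contains preliminaries and Section 3 presents the algorithm. Section 4 proves the main theorem, and Section 5 proves the two converse results. The Gaussian estimates are in the Appendix.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|\cdot|$ for the norm of $\mathbb R^2$. The matrix $A_B$ consists of the rows of $A$ indexed by $B$. For $T\subseteq[q]$, the *weight* of $T$ is $p(T)=\sum_{i\in T}p_i$. Let $S$ index the nonzero groups of $x^\natural$, so that $p(S)=k/m$. Unless stated otherwise, constants depend only on $\gamma$ and $\phi$.

**Lemma 1.** *We have $N(y)\le\|y\|$ and $N(y+y')\le N(y)+N(y')$. If $\phi'(L^{-1/2})\ge1/2$, then the set $B(y)=\{j:my_j^2>\sqrt L\}$ satisfies*

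$$|B(y)|\le 2N(y)^2m/\sqrt L,\qquad\|y_{B(y)^c}\|^2\le2N(y)^2 .$$

*Proof.* Concavity gives $t\phi'(t)\le\phi(t)\le t$. This proves the first claim and the two displayed bounds. The function $g(t)=\sqrt{\phi(t^2)}$ is nondecreasing and $g(t)/t$ is nonincreasing, so $g$ is subadditive. Minkowski's inequality gives the second claim. ∎

The function $F_\epsilon(x)$ is continuous and nonincreasing in $\epsilon$, and it tends to zero as $\epsilon\to\infty$. Hence $F_\epsilon(x)=K$ when $\epsilon=\rho(x)>0$. In that case put $r=Ax-b$ and

$$w_i=\Big(1-\frac{\|x_{\mathcal G_i}\|}{\epsilon\sqrt{p_i}}\Big)_+,\qquad v_j=\phi'\Big(\frac{mr_j^2}{L\epsilon^2}\Big),\qquad V=\mathrm{Diag}(v).\tag{3}$$

**Definition 1.** A point $x$ is *stationary* for (2) if $\rho(x)=0$, or if $\epsilon=\rho(x)>0$ and $0\in\partial F_\epsilon(x)$. The latter inclusion reads

$$0\in\epsilon w_i\sqrt{p_i}\,\partial\|x_{\mathcal G_i}\|+\beta(A^TVr)_{\mathcal G_i}\quad\text{for all }i .$$

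Next we reduce each group to two coordinates. Let $\hat x_i=x^\natural_{\mathcal G_i}/\|x^\natural_{\mathcal G_i}\|$ for $i\in S$, and let $\hat x_i=0$ otherwise. The *profile* $[z]\in(\mathbb R^2)^q$ of $z\in\mathbb R^n$ is

$$[z]_i=p_i^{-1/2}\Big(\big\|z_{\mathcal G_i}-\langle z_{\mathcal G_i},\hat x_i\rangle\hat x_i\big\|,\ \langle z_{\mathcal G_i},\hat x_i\rangle\Big).$$

We use the weighted inner product $\langle Z,Z'\rangle_p=\sum_ip_i\,Z_i\cdot Z_i'$ and its norm $\|\cdot\|_p$. Then $\|[z]\|_p=\|z\|$ and $\|[z]-[z']\|_p\le\|z-z'\|$. We write

$$[x^\natural]_i=(0,\alpha_i),\qquad W(z)=\sum_ip_i\,[z]_{i,1}.$$

**Definition 2.** Let $\kappa\in(0,1/2)$ and $\eta=10^{-6}\kappa^4$. The matrix $A$ is *$\kappa$-regular* if it has the following two properties.

(R1) For all $h\in\mathbb R^n$ and all $B\subseteq[m]$ with $|B|\le\eta m$,

$$\Big((\|h\|-\|A_{B^c}h\|)_+^2+\|A_Bh\|^2\Big)^{1/2}\le(1+\kappa)W(h)+\kappa\|h\| .$$

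(R2) For each $\lambda\in\mathbb R^m$ there is $\zeta\in[1-\kappa,1+\kappa]^q$ such that

$$\big\|\,(\|\lambda\|\zeta_i,0)_{i\le q}-[A^T\lambda]\,\big\|_p\le(1+\kappa)\|\lambda\| .$$

The next fact is proved in the Appendix. It is the only probabilistic input to the main theorem.

**Fact 1.** *For each $\kappa$ there is a constant $C_\kappa$ with the following property. Suppose that Assumption 1(ii) holds, $x^\natural$ is deterministic with $k\le m$, and all groups have length at least $C_\kappa\log(en/m)$. Then $A$ is $\kappa$-regular with probability at least $1-C_\kappa e^{-\kappa^2m/8}$.*

## 3 Double iteratively reweighted algorithm for the self-scaled model

Let $\epsilon=\rho(x)>0$. As in [14, 19], we linearize both concave functions. With the weights (3), this gives the convex function

$$Q_x(z)=\frac2\epsilon\sum_iw_i\sqrt{p_i}\,\|z_{\mathcal G_i}\|+\frac\beta{\epsilon^2}\|V^{1/2}(Az-b)\|^2$$

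and the majorization

$$F_\epsilon(z)\le K+Q_x(z)-Q_x(x).\tag{4}$$

We measure the available decrease by

$$\Delta(x)=Q_x(x)-\min_z\Big\{Q_x(z)+\frac{\|z-x\|^2+\|A(z-x)\|^2}{\epsilon^2}\Big\}\ \ge0.\tag{5}$$

Thus $\Delta(x)=0$ exactly when $x$ minimizes $Q_x$, that is, exactly when $x$ is stationary.

**Algorithm 1** (self-scaled double reweighting).

1. Choose any $x^0\in\mathbb R^n$ and $\vartheta\in(0,1]$. Set $\ell=0$.
2. Compute $\rho(x^\ell)$ by solving a monotone scalar equation. If $\rho(x^\ell)=0$, stop.
3. Form the weights (3) at $x^\ell$ and find $x^{\ell+1}$ with
$$Q_{x^\ell}(x^{\ell+1})\le Q_{x^\ell}(x^\ell)-\vartheta\Delta(x^\ell).\tag{6}$$
4. Increase $\ell$ by one and return to step 2.

Alternating between reweighting and scale updates is also the basis of [3] and of algorithms for S-estimators [16].

**Lemma 2.** *If $\rho(x)>0$ and $Q_x(z)\le Q_x(x)-\delta$ with $\delta\ge0$, then $\rho(z)^2\le(1-\delta)\rho(x)^2$.*

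*Proof.* By (4), $0\le F_\epsilon(z)\le K-\delta\le K(1-\delta)$. Concavity gives $F_{a\epsilon}(z)\le a^{-2}F_\epsilon(z)$ for $0<a\le1$. Take $a^2=1-\delta$. ∎

**Remark 1.** Every local minimizer of $\rho$ is stationary. Indeed, if $x$ is not stationary, then the convex function $Q_x$ takes smaller values arbitrarily near $x$, and Lemma 2 applies.

### 3.1 Subproblem computation

Minimizing $Q_x$ is a weighted group lasso problem. An exact solution satisfies (6) with $\vartheta=1$. Any point that achieves a fraction $\vartheta$ of the optimal decrease also satisfies (6).

One proximal gradient step is enough as well. Put $\Gamma=\max\{1,\beta\|A\|^2\}$ and

$$y=x-\frac\beta\Gamma A^TVr,\qquad x^+_{\mathcal G_i}=\Big(1-\frac{\epsilon w_i\sqrt{p_i}}{\Gamma\|y_{\mathcal G_i}\|}\Big)_+y_{\mathcal G_i},$$

where $x^+_{\mathcal G_i}=0$ if $y_{\mathcal G_i}=0$. The standard proximal gradient inequality gives $Q_x(x^+)\le Q_x(z')+\Gamma\|z'-x\|^2/\epsilon^2$ for all $z'$. Take $z'=x+(z-x)/\Gamma$, where $z$ attains the minimum in (5). By convexity, (6) holds with $\vartheta=1/\Gamma$.

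## 4 Convergence analysis

The two propositions below are deterministic. We call $(A,x^\natural,\xi,L,\epsilon)$ a *$\kappa$-instance* if

$$A\text{ is }\kappa\text{-regular},\qquad p(S)\le1-\gamma,\qquad L\ge\eta^{-2},\qquad N(\xi/\epsilon)\le\kappa .$$

Dividing $x$, $x^\natural$, $\xi$ and $b$ by $\epsilon$ preserves regularity. We therefore take $\epsilon=1$ in the proofs.

**Proposition 1.** *There is a constant $C_0$ such that, for all sufficiently small $\kappa$, the following holds in every $\kappa$-instance. If $F_\epsilon(x)\le K$ and $h=x-x^\natural$, then*

$$\|h\|+W(h)+\|Ah\|\le C_0\epsilon .$$

*Proof.* Let $r=Ax-b$ and $B=B(r)\cup B(\xi)$. Since $N(r)\le\beta^{-1/2}\le1/2$ and $N(\xi)\le1/2$, Lemma 1 gives

$$|B|\le m/\sqrt L\le\eta m,\qquad\|r_{B^c}\|\le1,\qquad\|\xi_{B^c}\|\le\sqrt2\,\kappa.\tag{7}$$

As $Ah=r+\xi$, we get $\|A_{B^c}h\|\le2$.

Let $t_i=|[x]_i|$ and $T=\{i:\psi(t_i)\ge\sqrt K\}$. Then $p(T)\le\sqrt K$. For $i\notin T$ we have $t_i<1$, so $[h]_{i,1}=[x]_{i,1}\le t_i\le\psi(t_i)$. The Cauchy–Schwarz inequality on $T$ now yields

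$$W(h)\le K^{1/4}\|h\|+1 .$$

By (R1), $\|h\|\le2+(1+\kappa)W(h)+\kappa\|h\|$. Since $K<1$, these inequalities bound $\|h\|$ and $W(h)$ when $\kappa$ is small. Then (R1) bounds $\|A_Bh\|$. ∎

The next proposition is the main step. At a nearly stationary point, (R1) and (R2) force near-equality in a Cauchy–Schwarz inequality. This determines the profile of almost every group, and no such profile is compatible with $F_\epsilon=K$.

**Proposition 2.** *For all sufficiently small $\kappa$, in every $\kappa$-instance, each $x$ with $\rho(x)=\epsilon$ satisfies $\Delta(x)\ge\kappa$.*

*Proof.* Suppose not. Then there is a sequence of $\kappa$-instances with $\kappa\to0$, and of points $x$ with $\rho(x)=1$ and $\Delta(x)\to0$. Along it, $\gamma$ and $\phi$ are fixed and $L\to\infty$, while dimensions and partitions may vary. All symbols $o(1)$ refer to this sequence, and for vectors they refer to the norm.

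**Step 1: a nearby point with a multiplier.** Let $r,w,V$ be as in (3), and let $B$ be as in (7), all formed at $x$. Let $z$ attain the minimum in (5), and put $P=\|z-x\|^2+\|A(z-x)\|^2$. Strong convexity gives $P\le\Delta(x)$. Hence

$$P=o(1),\qquad 0\le Q_x(x)-Q_x(z)=\Delta(x)+P=o(1).$$

By (4), $F_1(z)\le K$. So for $h=z-x^\natural$, Proposition 1 shows that $\|h\|$, $W(h)$ and $\|Ah\|$ are bounded. Moreover, $Ah=r+\xi+o(1)$.

Since $t\phi'(t)\le\phi(t)$, we have $\|V^{1/2}r\|\le N(r)\le1/2$. The quadratic part of $Q_x$ therefore changes by $o(1)$ between $x$ and $z$, and so does its penalty part. As $\psi'$ is $2$-Lipschitz, the latter change differs from $\Psi(z)-\Psi(x)$ by at most $\|z-x\|^2$. Thus $\Psi(z)=\Psi(x)+o(1)$. Also $K=\Psi(x)+\beta N(r)^2$, and $N(r)\le\|Ah\|+o(1)$ by Lemma 1. Consequently,

$$\Psi(z)\le K\le\Psi(z)+\beta\|Ah\|^2+o(1).\tag{8}$$

Define

$$\lambda=-\beta V(Az-b)-A(z-x)=-\beta Vr+o(1).$$

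Optimality of $z$ gives subgradients $g_i\in\partial\|z_{\mathcal G_i}\|$ with $(A^T\lambda-z+x)_{\mathcal G_i}=w_i\sqrt{p_i}\,g_i$. Put

$$t_i=\|z_{\mathcal G_i}\|/\sqrt{p_i},\qquad u_{\mathcal G_i}=(1-t_i)_+\sqrt{p_i}\,g_i .$$

Then $\|u-A^T\lambda\|\le2\|z-x\|=o(1)$. The profiles $Z=[z]$, $U=[u]$ and $H=[h]$ satisfy

$$H_i=Z_i-(0,\alpha_i),\qquad|U_i|\le(1-t_i)_+,\qquad U_i=(1-t_i)_+\frac{Z_i}{t_i}\ \text{ if }t_i>0.\tag{9}$$

In each group, either $z_{\mathcal G_i}=0$ or $u_{\mathcal G_i}$ is a nonnegative multiple of $z_{\mathcal G_i}$. Therefore

$$\langle U,H\rangle_p=\langle u,h\rangle=\langle\lambda,Ah\rangle+o(1).$$

**Step 2: removing the noise.** Let $O=\{j:|r_j|<|\xi_j|\}$. By monotonicity and concavity of $\phi$, the number $\frac Lm\phi(m\xi_j^2/L)$ is at least $v_jr_j^2$ for $j\in O$, and at least $v_j\xi_j^2$ for $j\notin O$. Hence

$$\|(V^{1/2}r)_O\|\le\kappa,\qquad\|(V^{1/2}\xi)_{O^c}\|\le\kappa .$$

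Writing $\xi=(r+\xi)-r$ on $O$, we obtain

$$|\langle Vr,\xi\rangle|\le\kappa\|r+\xi\|+\kappa^2+\kappa/2=o(1).$$

Since $0\le v_j\le1$, it follows that

$$\langle U,H\rangle_p=-\beta\|V^{1/2}r\|^2+o(1)\le-\|\lambda\|^2/\beta+o(1).$$

For $j\notin B$ we have $v_j\ge\phi'(L^{-1/2})\to1$. Together with (7), this gives $\|\lambda\|\ge\beta\|A_{B^c}h\|-o(1)$.

Pass to a subsequence along which the following bounded quantities converge:

$$\|h\|\to\tau,\quad\|\lambda\|\to\theta,\quad W(h)\to W_*,\quad\Psi(z)\to\Psi_*,$$

$$\|A_{B^c}h\|\to R,\quad\|A_Bh\|\to R',\quad\langle U,H\rangle_p\to\Pi .$$

Property (R1), the preceding estimates and (8) give

$$(\tau-R)_+^2+R'^2\le W_*^2,\qquad R\le\theta/\beta,\qquad\Pi\le-\theta^2/\beta,\tag{10}$$

$$\Psi_*\le K\le\Psi_*+\beta(R^2+R'^2).\tag{11}$$

Take $\zeta$ from (R2) and set $D_i=(\|\lambda\|\zeta_i,0)-U_i$. Then

$$\|D\|_p\le\theta+o(1),\qquad\langle D,H\rangle_p\to\theta W_*-\Pi.\tag{12}$$

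We say that an estimate holds *for almost all $i$* if it holds uniformly outside a set $E$ with $p(E)=o(1)$. By Markov's inequality, an array of $\|\cdot\|_p$-norm $o(1)$ has entries $o(1)$ for almost all $i$. Furthermore,

$$\sum_{i\in E}p_i(1+|H_i|)\le p(E)+\sqrt{p(E)}\,\|h\|=o(1).$$

So $E$ can be ignored in the sums defining $\Psi(z)$, $W(h)$ and $\langle U,H\rangle_p$.

**Step 3: the multiplier does not vanish.** Suppose that $\theta=0$. By (12), $U_i=o(1)$ for almost all $i$. If $t_i>0$, then $\psi(t_i)=1-|U_i|^2$ by (9). The nonzero groups of $z$ therefore have weight at most $K+o(1)$. Since $H_{i,1}=0$ on all other groups, $W_*\le\sqrt K\,\tau$.

On the other hand, (10) gives $R=0$ and $\tau\le W_*$. Thus $\tau=W_*=R'=0$. For $i\notin S$ we have $\psi(t_i)\le2t_i=2H_{i,1}$. Hence $\Psi_*\le1-\gamma+2W_*<K$, which contradicts (11). We conclude that $\theta>0$.

**Step 4: the profile equation.** By (12) and Cauchy–Schwarz, $\theta W_*-\Pi\le\theta\tau$. Combining this with (10), we get

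$$W_*+\frac\theta\beta\ \le\ W_*-\frac\Pi\theta\ \le\ \tau\ \le\ W_*+R\ \le\ W_*+\frac\theta\beta .$$

Equality holds throughout. Therefore $\tau>0$ and

$$R=\theta/\beta,\qquad R'=0,\qquad W_*=\tau-\theta/\beta,\qquad\Pi=-\theta^2/\beta.\tag{13}$$

Put $\mu=\tau/\theta$. Since $\langle D,H\rangle_p\to\theta\tau$, expanding the square shows that $\|H-\mu D\|_p\to0$. Hence, for almost all $i$,

$$Y_i:=Z_i+\mu U_i=(\tau,\alpha_i)+o(1).\tag{14}$$

By (9), $Z_i$ and $U_i$ are nonnegative multiples of $Y_i$. Thus

$$y_i:=|Y_i|=t_i+\mu|U_i|\ge\tau-o(1).$$

Equation (14) also gives $H_i=(\tau,0)-\mu U_i+o(1)$. It follows that, for almost all $i$,

$$U_i\cdot H_i=\frac{\tau^2|U_i|}{y_i}-\mu|U_i|^2+o(1).\tag{15}$$

We will sum (15) only over $S$, whose weight is at most one. For $i\notin S$ we use the exact identity

$$U_i\cdot H_i=t_i(1-t_i)_+\ge0.\tag{16}$$

**Step 5: excluding every value of $(\mu,\tau)$.**

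*Case 1: $\mu\ge1$.* If $0<t_i<1$, then $y_i=t_i+\mu(1-t_i)\ge1$. If $t_i\ge1$, then $y_i=t_i$. In all cases $t_i/y_i\le\psi(t_i)$. So for almost all $i$,

$$H_{i,1}=\frac{t_i}{y_i}Y_{i,1}\le(\tau+o(1))\psi(t_i).$$

Summing gives $W_*\le\tau K$. But (13) gives

$$W_*=\tau\Big(1-\frac1{\beta\mu}\Big)\ge\tau(1-\gamma/4)>\tau K,$$

a contradiction.

*Case 2: $\mu<1$ and $\tau\ge\max\{\mu,1/2\}$.* From $|U_i|\le(1-t_i)_+$ and $t_i=y_i-\mu|U_i|$, we get $(1-\mu)|U_i|\le(1-y_i)_+$. The function $y(1-y)_+$ is Lipschitz on $\mathbb R_+$ and nonincreasing on $[1/2,\infty)$. Hence, for almost all $i$,

$$\mu|U_i|\,y_i\le\frac\mu{1-\mu}\,\tau(1-\tau)_++o(1)\le\tau^2+o(1).$$

The last inequality uses $\mu\le\tau$. Now (15) and (16) give $\Pi\ge0$, which contradicts (13).

*Case 3: $\mu<1$ and $\tau<\max\{\mu,1/2\}$.* For almost all $i\in S$, (15) and (9) give

$$\psi(t_i)-\mu^{-1}U_i\cdot H_i\le\psi(t_i)+|U_i|^2+o(1)\le1+o(1).$$

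We claim that the left side is nonpositive for almost all $i\notin S$. For these indices, (14) gives $y_i<\max\{\mu,1/2\}$ far enough along the sequence. The claim is clear if $t_i=0$. If $t_i>0$, then $y_i\ge\mu$, so $y_i<1/2$. With $\omega=1-t_i$, this says that $\mu\omega<\omega-1/2$. Therefore

$$\mu\omega(1+\omega)\le(\omega-\tfrac12)(1+\omega)\le\omega^2 .$$

It follows that $\psi(t_i)=t_i(1+\omega)\le t_i\omega/\mu$, which proves the claim by (16).

Summation yields $\Psi_*-\Pi/\mu\le1-\gamma$. However, (11), (13) and $\mu<1$ give

$$\Psi_*-\Pi/\mu\ge\Psi_*+\theta^2/\beta=\Psi_*+\beta(R^2+R'^2)\ge K>1-\gamma .$$

All three cases are impossible, and the proof is complete. ∎

We can now state the main result.

**Theorem 1.** *For every $\gamma$ and $\phi$ there are constants $C,c>0$ with the following property. Let Assumption 1 hold, let $L\ge C$, and suppose that*

$$\min_i|\mathcal G_i|\ge C\log(en/m).$$

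*Define the noise level $\epsilon_*=\inf\{\epsilon>0:N(\xi/\epsilon)\le c\}$. With probability at least $1-Ce^{-cm}$, the following statements hold simultaneously for all $\xi\in\mathbb R^m$.*

(i) *Every $x\in\mathbb R^n$ satisfies $\|x-x^\natural\|\le C\max\{\rho(x),\epsilon_*\}$.*

(ii) *Every stationary point $x$ of (2) satisfies $\|x-x^\natural\|\le C\epsilon_*$. If $\epsilon_*=0$, then $x^\natural$ is the global minimizer and the only stationary point.*

(iii) *For every starting point, all iterates of Algorithm 1 satisfy*

$$\|x^\ell-x^\natural\|\le C\max\big\{(1-c\vartheta)^{\ell/2}\rho(x^0),\ \epsilon_*\big\}.$$

*Proof.* Fix $\kappa$ small enough for Propositions 1 and 2, and with $4\beta\kappa^2\le\gamma/2$. Take $c=\kappa^2/8$ and $C=\max\{C_0,C_\kappa,\eta^{-2}\}$. By Fact 1, $A$ is $\kappa$-regular with the stated probability. On this event, every $\epsilon>\epsilon_*$ gives a $\kappa$-instance.

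(i) Apply Proposition 1 and let $\epsilon$ decrease to $\max\{\rho(x),\epsilon_*\}$.

(ii) If $\rho(x)>\epsilon_*$, then $\Delta(x)>0$ by Proposition 2, so $x$ is not stationary. The bound now follows from (i). If $\epsilon_*=0$, then $F_\epsilon(x^\natural)\le1-\gamma+\beta c^2\le K$ for all $\epsilon>0$. Hence $\rho(x^\natural)=0$.

(iii) By Lemma 2, $\rho(x^\ell)$ is nonincreasing. While it exceeds $\epsilon_*$, Lemma 2 and Proposition 2 give $\rho(x^{\ell+1})^2\le(1-c\vartheta)\rho(x^\ell)^2$. Apply (i). ∎

**Remark 2.** The level $\epsilon_*$ covers the usual noise models.

(i) *Bounded noise.* We always have $\epsilon_*\le\|\xi\|/c$.

(ii) *Gross outliers.* Suppose that $\phi\le\bar\phi$ and $\xi=\xi'+\xi''$, where $\xi''$ has at most $c^2m/(4L\bar\phi)$ nonzero entries. Then $N(\xi/\epsilon)\le\|\xi'\|/\epsilon+c/2$, so $\epsilon_*\le2\|\xi'\|/c$. For $\xi'=0$, recovery is exact whatever the positions and sizes of the outliers.

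(iii) *Cauchy noise.* Let $\phi(t)=\log(1+t)$, and let the $\sqrt m\,\xi_j$ be independent Cauchy variables of scale $\delta$. Then

$$\mathbb E\,N(\xi/\epsilon)^2=2L\log\big(1+\delta/(\sqrt L\epsilon)\big)\le2\sqrt L\,\delta/\epsilon .$$

For fixed $L$, the error is therefore $O(\delta)$ in probability, although $\|\xi\|$ is typically of order $\delta\sqrt m$.

**Remark 3.** Lemma 1 gives $\rho(0)\le\max\{\|Ax^\natural\|/\kappa,\epsilon_*\}$. So from $x^0=0$, the iteration bound does not depend on the sizes of the outliers in Remark 2(ii). If $\epsilon_*=0$, relative accuracy $\delta$ takes $O(\log(1/\delta))$ subproblem solves. Since $\|A\|^2=O(n/m)$ with high probability, the one-step version in Section 3.1 takes $O((n/m)\log(1/\delta))$ multiplications by $A$ and $A^T$.

## 5 Sharpness of the results

In this section all groups have the same length $J$, and the nonzero groups of $x^\natural$ have equal norms.

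### 5.1 Importance of the variable scale

A fixed penalty acts like the convex one on weak signals, so it inherits the known convex threshold.

**Proposition 3.** *For each $\gamma$ there are $C,c>0$ with the following property. Let Assumption 1(ii) hold, let $J\ge C\log(en/m)$, and let*

$$k\le m\le(1-\gamma)\,k\,(2-k/n).$$

*With probability at least $1-Ce^{-cm}$, the following holds for every concave, nondecreasing, continuously differentiable $\psi$ with $0<\psi'(0)<\infty$. For all sufficiently small $a>0$, no stationary point $x$ of (1) satisfies $\|x-ax^\natural\|\le c\|ax^\natural\|$, whatever the choice of $\phi$, $\sigma$ and $b$.*

*Proof.* Assume that $A$ is $\kappa$-regular, normalize $\psi'(0)=1$, and suppose that such an $x$ exists. Stationarity in (1) gives a vector $\lambda$ with

$$(A^T\lambda)_{\mathcal G_i}\in\sqrt{J/m}\;\psi'(\|x_{\mathcal G_i}\|)\,\partial\|x_{\mathcal G_i}\|\quad\text{for all }i .$$

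Put $U=[A^T\lambda]$, so that $|U_i|\le1$. All but a fraction $c$ of the groups in $S$ have relative error at most $\sqrt c$. For small $a$, these groups satisfy $|U_i-(0,1)|\le3\sqrt c$. Hence $\sum_{i\in S}p_i|U_i-(0,1)|^2\le13c$.

Let $\theta=(1-\kappa)\|\lambda\|$ and

$$M^2=p(S)(\theta^2+1)+p(S^c)(\theta-1)_+^2 .$$

Property (R2) gives $M\le\frac{1+\kappa}{1-\kappa}\theta+\sqrt{13c}$. Since $\theta\le1+(\theta-1)_+$, Cauchy–Schwarz gives

$$M^2\ge\theta^2\Big(p(S)+\frac{p(S)p(S^c)}{p(S)+p(S^c)}\Big)=\theta^2\,\frac{k(2-k/n)}m\ge\frac{\theta^2}{1-\gamma}.$$

Also $M^2\ge p(S)\ge1/2$. These bounds are incompatible when $\kappa$ and $c$ are small. ∎

### 5.2 Importance of long groups

The next result shows that $\log(n/m)$ is the right order for the group length in Theorem 1. The proof uses a barrier between the signal and distant sparse fits, as in the work of Gamarnik and Zadik [6].

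**Theorem 2.** *There is an absolute constant $\gamma_0>0$ such that, for each $\gamma\le\gamma_0$ and each $\phi$, the following holds for some $C$. Let Assumption 1 hold with $\xi=0$ and $L\ge C$, and let*

$$CJ\le\log(n/m)\le m/C .$$

*Suppose that $x^\natural$ has $s=\lfloor(1-\gamma)m/J\rfloor$ nonzero groups. Then, with probability at least $0.9$, problem (2) has a local minimizer $x$ with $\|x-x^\natural\|>\frac12\sqrt\gamma\,\|x^\natural\|$.*

*Proof.* Normalize $\|x^\natural\|=1$. Put $\Lambda=\log(n/m)/J$ and $\epsilon_0=e^{-30\Lambda}$. We take $C$ large, so that $\Lambda$ and $m/J$ are as large as needed in terms of $\gamma$. Let

$$\mathcal X=\{x:\rho(x)\le\epsilon_0\}=\{x:F_{\epsilon_0}(x)\le K\}.$$

*The set $\mathcal X$ contains a distant point.* Split the groups outside $S$ into $s$ batches of at least $n/(2m)$ groups. We choose one group from each batch in turn, and fit $b$ by least squares on the chosen groups. After $\ell<s$ steps, the residual lies in the orthogonal complement of the chosen columns. This space has dimension $m_\ell=m-\ell J\ge\gamma m$.

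From the next batch, choose the group whose first column has the largest component along the residual, in absolute value. With conditional probability at least $0.99$, this component has square at least $\Lambda J/m$, and the rest of the column's projection onto the complement has squared norm at most $2m_\ell/m$. In that event the squared residual norm is multiplied by at most

$$\big(1+\Lambda J/(2m_\ell)\big)^{-1}\le\exp\big(-\Lambda J/(3m_\ell)\big).$$

We have $\sum_{\ell<s}J/m_\ell\ge\log(1/(2\gamma))$. By Markov's inequality, the successful steps carry at least half of this sum with probability at least $0.98$. The final residual then satisfies $\|r\|\le\|b\|(2\gamma)^{\Lambda/12}$.

Choose $\gamma_0$ with $(2\gamma_0)^{1/12}=e^{-31}$. On the further event $\|b\|\le2$, which has high probability, the fitted point satisfies

$$F_{\epsilon_0}\le1-\gamma+\beta\|r\|^2/\epsilon_0^2\le K .$$

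It is supported outside $S$, so its distance from $x^\natural$ is at least $1$.

*The set $\mathcal X$ is compact.* For $x\in\mathcal X$, let $t_i=|[x]_i|/\epsilon_0$ and $T=\{i:t_i\ge1\}$. Write $x=x'+x''$, where $x'$ is the restriction of $x$ to the groups in $T$. Then $|T|J\le Km$ and $\sum_{i\notin T}t_i\le m/J$. Hence $x''$ is a convex combination of vectors of norm at most $2\epsilon_0$, each supported on at most $\lceil m/J\rceil$ groups.

By Lemma 1, there is a set $B$ with $|B|\le\gamma m/8$ and $\|(Ax-b)_{B^c}\|\le\epsilon_0$. Almost surely, every such $A_{B^c}$ is injective on the vectors supported on any such $T$. So $\mathcal X$ is bounded, and it is clearly closed.

*The set $\mathcal X$ misses the sphere $\|x-x^\natural\|=\sqrt\gamma/2$.* There are at most $e^{3\Lambda m}$ sets of at most $2m/J$ groups. By the Gaussian tail bound for the spectral norm, all the corresponding column submatrices have norm at most $\Lambda$ with probability at least $0.99$. Assume this, and let $x\in\mathcal X$ lie on the sphere.

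At most $\gamma s$ groups of $S$ have error above $1/(2\sqrt s)$, and the other groups of $S$ belong to $T$. Hence $|T\setminus S|\le2\gamma m/J$. The number of possible pairs $(T,B)$ is therefore at most

$$4^m\big(en/(2\gamma m)\big)^{2\gamma m/J}\le e^{3\gamma\Lambda m}.$$

The vector $h'=x'-x^\natural$ lies in a subspace determined by $T$. This subspace has dimension at most $Km+1$ and is supported on at most $2m/J$ groups. With $\delta=e^{-20\Lambda}$,

$$\|A_{B^c}h'\|\le(1+2\Lambda)\epsilon_0\le\delta\|h'\| .$$

Take a $(\delta/\Lambda)$-net of the unit sphere of the subspace, with at most $(3\Lambda/\delta)^{Km+1}$ points. Some net point $y$ must satisfy $\|A_{B^c}y\|\le2\delta$. For fixed $y$ and $B$, this has probability at most $(5\delta)^{(1-\gamma/8)m}$. The union bound is at most

$$e^{3\gamma\Lambda m}(15\Lambda)^m\delta^{\gamma m/4}=\big(15\Lambda e^{-2\gamma\Lambda}\big)^m\le0.01 .$$

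With probability at least $0.9$, the part of $\mathcal X$ outside the sphere is thus nonempty and compact. The function $\rho$ is lower semicontinuous, because its sublevel sets are closed. Its minimizer over that part is a local minimizer of (2). ∎

## 6 Conclusion

For Gaussian measurements and groups of logarithmic length, stationarity in the self-scaled model implies recovery as soon as $m$ exceeds $k$ by any fixed factor. Double reweighting then converges globally and linearly, and it tolerates heavy-tailed noise and gross outliers.

The result has three limitations. First, it concerns model (2), with the minimax concave penalty and a variable scale, and not the fixed-scale model (1). Second, it holds for each fixed signal with high probability. This is unavoidable, because distinct group sparse signals can have the same measurements when $m<2k\le n$. Third, the constants come from a limiting argument and are not explicit, and no numerical experiments were run. Natural next questions are the best dependence of the group length on $\gamma$, the largest tolerable fraction of outliers, and the extension to structured sensing matrices.

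## Appendix

The following inequality is a Gaussian comparison principle of the kind developed by Gordon [7, 8]. We include its proof because we need it for nonconvex $f$.

**Lemma 3.** *Let $G\in\mathbb R^{d_1\times d_2}$, $g\in\mathbb R^{d_1}$ and $g'\in\mathbb R^{d_2}$ have independent $\mathcal N(0,1/m)$ entries. Let $f$ be $1$-Lipschitz, let $\omega$ be continuous, and put*

$$X=\max_{\|y\|=1}\{f(Gy)-\omega(y)\}.$$

*Then*

$$\mathbb EX\le\mathbb Ef(g)+\mathbb E\max_{\|y\|=1}\{\langle g',y\rangle-\omega(y)\},\qquad\mathbb P(X>\mathbb EX+a)\le e^{-ma^2/2}\quad(a>0).$$

*Proof.* The tail bound is Gaussian concentration, since $X$ is $1$-Lipschitz in $G$. For the expectation, by approximation we may restrict $y$ to finitely many unit vectors $y_i$, and assume that $f$ is smooth with bounded second derivatives. For $t\in[0,1]$ and $\nu>0$, put

$$Z_i=\sqrt t\,Gy_i+\sqrt{1-t}\,g,\qquad X_i=f(Z_i)+\sqrt{1-t}\,\langle g',y_i\rangle-\omega(y_i),\qquad\pi_i=\frac{e^{\nu X_i}}{\sum_je^{\nu X_j}}.$$

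The covariance of each $Z_i$ is constant in $t$, so the second derivatives of $f$ do not appear in the Gaussian interpolation formula. That formula gives

$$\frac d{dt}\,\mathbb E\,\frac1\nu\log\sum_ie^{\nu X_i}=\frac\nu{2m}\,\mathbb E\sum_{i,j}\pi_i\pi_j\big(1-\langle y_i,y_j\rangle\big)\big(\langle\nabla f(Z_i),\nabla f(Z_j)\rangle-1\big)\le0 .$$

Compare $t=1$ with $t=0$ and let $\nu\to\infty$. ∎

*Proof of Fact 1.* By enlarging $C_\kappa$, we may assume that $m\ge128/\kappa^2$. Let $n_i=|\mathcal G_i|$, $J=\min_in_i$ and

$$\mathcal M=\{z\in\mathbb R^n:\ [z]_i\in[1-\kappa,1+\kappa]\times\{0\}\text{ for all }i\}.$$

Let $g_d$ denote a $\mathcal N(0,I_d/m)$ vector. Then

$$\mathbb E\,\mathrm{dist}^2(g_n,\mathcal M)=\frac1m\Big(|S|+\sum_i\mathbb E\big(|\chi_i-\sqrt{n_i}|-\kappa\sqrt{n_i}\big)_+^2\Big),$$

where $\chi_i$ has the chi distribution with $n_i$ or $n_i-1$ degrees of freedom. For large $J$ we have $|\mathbb E\chi_i-\sqrt{n_i}|\le2\le\kappa\sqrt{n_i}/2$. Gaussian concentration then bounds each summand by $4e^{-\kappa^2J/8}$. Since $|S|\le m/J$, for large $C_\kappa$ we obtain

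$$\mathbb E\,\mathrm{dist}(g_n,\mathcal M)\le\Big(\frac1J+\frac{4n}me^{-\kappa^2J/8}\Big)^{1/2}\le\frac\kappa4.\tag{17}$$

For (R2), apply Lemma 3 with $G=A^T$, $f=\mathrm{dist}(\cdot,\mathcal M)$ and $\omega=0$. By (17), $\mathbb EX\le\kappa/4+1$. So, except with probability $e^{-\kappa^2m/8}$, we have $\mathrm{dist}(A^T\lambda,\mathcal M)\le1+\kappa$ for all unit $\lambda$. Taking profiles and rescaling gives (R2).

For (R1), apply Lemma 3 with $G=A$, $\omega=(1+\kappa)W$ and the $1$-Lipschitz function

$$f(y)=\max_{|B|\le\eta m}\big((1-\|y_{B^c}\|)_+^2+\|y_B\|^2\big)^{1/2}.$$

We have $f(y)\le\big|1-\|y\|\big|+2\max_B\|y_B\|$ and $\|y_B\|^4\le\eta m\sum_jy_j^4$. Hence

$$\mathbb Ef(g_m)\le\sqrt{2/m}+2(3\eta)^{1/4}\le\kappa/4 .$$

Every $z\in\mathcal M$ satisfies $\langle z,h\rangle\le(1+\kappa)W(h)$. Thus $\langle g_n,h\rangle-\omega(h)\le\mathrm{dist}(g_n,\mathcal M)$ for unit $h$, and (17) gives $\mathbb EX\le\kappa/2$. Therefore $X\le\kappa$ except with probability $e^{-\kappa^2m/8}$. By homogeneity, this is (R1). ∎
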